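\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2cm,top=3cm,bottom=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\trace}{\mathsf{tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\kron}{\otimes}
\newcommand{\mi}{\mathcal{I}}
\newcommand{\bigO}{\mathcal{O}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Random tensor train vectors with a shared core require quadratic rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Random tensor train vectors of order $d$ with independent Gaussian cores are reliable test vectors for trace estimation and sketching once their rank is proportional to $d$. In translation-invariant models, linear recurrent networks, and evaluations of noncommutative polynomials, a single core of rank $r$ is shared by all positions and has to serve all orders up to $d$. This work determines the rank needed in that setting: up to logarithmic factors, it is $d^2$. The lower bound holds for \emph{every} distribution of the core and the boundary vectors. If the resulting vectors are isotropic up to order $d$, then at one of these orders the Girard--Hutchinson estimator, its median-of-means variant, and oblivious subspace injections need $\frac14 d^{-6}\exp(cd/(q\sqrt r))$ samples. Here $c>0$ is an absolute constant, $q=\lceil 2\log_n d\rceil$, and $n$ is the mode size. For cores that repeat with period $P$, the threshold is $d^2/P$. We also obtain an approximate counterpart of the Amitsur--Levitzki theorem: exact polynomial identities of $r\times r$ matrices begin in degree $2r$, but every random tuple of such matrices satisfies an approximate identity in degree about $\sqrt r$. The main tool is a new inequality for complex Gaussian matrices with arbitrary covariance, which limits how much the solution of a linear system reveals about the scale of its coefficients.
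\end{abstract}

\section{Introduction}
\label{sec:intro}

The trace of a positive semidefinite matrix $A$ that can only be applied to vectors is commonly approximated by the Girard--Hutchinson estimator \cite{Girard89,Hutchinson89}
\begin{equation}
    \label{eq:GH}
    H_\ell(A) := \frac1\ell\sum_{i=1}^{\ell}\omega_i^* A\,\omega_i .
\end{equation}
For identically distributed test vectors, this estimator is unbiased for all $A$ precisely when they are isotropic, that is, $\EE[\omega_i\omega_i^*]=I$. Isotropy alone does not make it accurate. The mean of $|u^T\omega_i|^2$ may be carried by rare events, in which case almost all samples miss the direction $u$.

This difficulty is central when $A$ acts on tensors of order $d$ and mode size $n$, where test vectors must be stored in a compressed format. Random rank-one tensors can require exponentially many samples in $d$ \cite{MeyerAvron23}, and under a conditioning assumption so do adaptively chosen quadratic forms with rank-one tensors \cite{MeyerSwartworthWoodruff25}. The tensor train (TT) format \cite{Oseledets11} removes this obstacle. Bujanovi\'c, Kressner, and Oli\'c \cite{BKO26} show that the Gaussian random TT vectors of \cite{RakhshanRabusseau20} give sample complexities independent of $d$, for trace estimation and for oblivious subspace injections, when the TT rank is at least $d-1$. Cama\~no et al.~\cite{CEMT26} and Cazeaux et al.~\cite{CDJ26} arrive at the same linear scaling, and \cite{CEMT26} shows that it is necessary for the Gaussian distribution.

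All these constructions draw a fresh core for each position of the train. In a \emph{uniform} TT, one core $X_1,\ldots,X_n\in\CC^{r\times r}$ is used everywhere. Together with two boundary vectors, it generates a vector of every order:
\begin{equation}
    \label{eq:uniform}
    \omega^{(j)}_{(i_1,\ldots,i_j)} = a^T X_{i_1}X_{i_2}\cdots X_{i_j}\,b, \qquad j=0,1,2,\ldots.
\end{equation}
Shared cores are used for translation-invariant quantum states \cite{FNW92,PVWC07}, weighted automata and linear recurrent networks \cite{RLP19}, and randomized signature features \cite{CGGOT22}. They cannot be avoided when a tensor is the coefficient array of a noncommutative polynomial that is accessible only through evaluation at matrices \cite{BogdanovWee05}. It is thus natural to ask how large $r$ must be for one random core to provide good test vectors of all orders up to $d$. Two facts suggest that $r=\bigO(d)$ could suffice. The first is the linear scaling for independent cores. The second is the Amitsur--Levitzki theorem \cite{AmitsurLevitzki50}, by which the vectors \eqref{eq:uniform} span $\CC^{n^j}$ as soon as $r>j/2$.

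In this work, we show that the answer is $r\approx d^2$, up to logarithmic factors. Sufficiency follows from standard arguments. Our main result is the converse (Theorem~\ref{tm:main}). Let $(X_1,\ldots,X_n,a,b)$ have an arbitrary joint distribution such that $\omega^{(0)},\ldots,\omega^{(d)}$ are isotropic. Then there are an order $j\le d$ and a deterministic unit vector $u$ with
\begin{equation}
    \label{eq:intro-main}
    \EE|u^T\omega^{(j)}|^2=1, \qquad
    \EE|u^T\omega^{(j)}| \le d^{6}\exp\Big(-\frac{d}{1000\,q\sqrt r}\Big), \qquad q=\lceil 2\log_n d\rceil .
\end{equation}
No independence or invariance is assumed. Hence, no choice of unitary, sparse, triangular, or specially correlated matrices can restore the linear scaling. At rank $r=\bigO(d)$, where independent cores need a constant number of samples, a shared core needs a number that is exponential in $\sqrt d/q$. We are not aware of an earlier lower bound on $r$ for general distributions that grows faster than $d$.

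The proof reduces \eqref{eq:intro-main} to a statement on the powers of a complex Gaussian matrix $Y\in\CC^{r\times r}$ with arbitrary covariance. For independent, identically distributed entries, the time scale $\sqrt r$ is visible in the fluctuations of the spectral radius \cite{Rider03}. That analysis uses the explicit eigenvalue density, which is not available here. Instead, we argue as follows. If $|a^TY^mb|$ were typically of the size of its $L_2$ norm, its value would reveal the scale of $Y$ to a relative accuracy of about $1/m$. We prove that the solution of $N$ linear equations with complex Gaussian coefficients reveals this scale only to accuracy $1/\sqrt N$, although it may depend on $N^2$ independent variables (Theorem~\ref{tm:scale}). We then extract $a^TY^mb$ from a linear system whose size is a moderate multiple of $r$, and conclude that $m$ cannot be much larger than $\sqrt r$.

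Two limitations should be noted. Our theorem concerns a core that serves a range of orders, and does not cover a shared core tuned to one single order. Moreover, below the threshold, our lower and upper bounds on the number of samples have the different exponents $d/\sqrt r$ and $d^2/r$. We close this second gap for large mode sizes when the vectors of order larger than $d$ vanish (Theorem~\ref{tm:finite}).

Section~\ref{sec:prelim} introduces random uniform tensor trains and gives two constructions of quadratic rank. Section~\ref{sec:gauss} contains the results on Gaussian matrices, which do not refer to tensors. In Section~\ref{sec:lower}, we prove \eqref{eq:intro-main} and derive its consequences for trace estimation, subspace injections, periodic cores, and polynomial identities.

\section{Preliminaries on random uniform TT vectors}
\label{sec:prelim}

We index vectors in $\CC^{n^j}$ by multi-indices $\mi=(i_1,\ldots,i_j)$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the spectral norm of a matrix, and $\|x\|_{L_2}=(\EE\|x\|^2)^{1/2}$. A standard complex normal variable has the density $\pi^{-1}e^{-|z|^2}$. Setting $X(g):=\sum_i g_iX_i$ for $g\in\CC^n$, the vectors \eqref{eq:uniform} satisfy
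\begin{equation}
    \label{eq:multilinear}
    (g_1\kron\cdots\kron g_j)^T\omega^{(j)} = a^TX(g_1)\cdots X(g_j)\,b, \qquad g_1,\ldots,g_j\in\CC^n .
\end{equation}

\begin{definition}
    \label{def:uniform}
    A random uniform TT of rank $r$ is the sequence $\omega^{(0)},\omega^{(1)},\ldots$ defined by \eqref{eq:uniform}, where $X_1,\ldots,X_n\in\CC^{r\times r}$ and $a,b\in\CC^r$ have an arbitrary joint distribution. It is called subisotropic up to order $d$ if
    $$
        \EE|u^T\omega^{(j)}|^2\le\|u\|^2 \qquad\text{for all } u\in\CC^{n^j},\quad j=0,\ldots,d,
    $$
    and isotropic up to order $d$ if equality holds throughout.
\end{definition}

Vectors $u^{(j)}\in\CC^{n^j}$, $j=0,\ldots,d$, can be viewed as the coefficients of a polynomial in noncommuting variables,
$$
    f=\sum_{j=0}^d\sum_{\mi}u^{(j)}_\mi x_{i_1}\cdots x_{i_j}, \qquad \|f\|^2:=\sum_{j=0}^d\|u^{(j)}\|^2 .
$$
With this notation, $a^Tf(X)b=\sum_j (u^{(j)})^T\omega^{(j)}$. We will pass from fourth moments to first moments with the following consequence of H\"older's inequality:
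\begin{equation}
    \label{eq:holder}
    \EE|\xi| \ge (\EE|\xi|^2)^{3/2}\,(\EE|\xi|^4)^{-1/2}.
\end{equation}

For independent cores, the following bound is known; see also \cite{RakhshanRabusseau20}.

\begin{theorem}[{\cite[Lemma 2 and Theorem 5]{BKO26}}]
    \label{tm:BKO}
    For $j\ge2$, let $\omega\in\R^{n^j}$ have the entries $\omega_\mi=\chi^{-(j-1)/2}G_{1,i_1}\cdots G_{j,i_j}$. Here, $G_{1,i}\in\R^{1\times\chi}$, $G_{j,i}\in\R^{\chi\times1}$, the remaining factors are $\chi\times\chi$, and all their entries are independent standard normal variables. Then every unit vector $u\in\R^{n^j}$ satisfies
    $$
        \EE[(u^T\omega)^2]=1, \qquad \EE[(u^T\omega)^4]\le 3(1+2/\chi)^{j-1}.
    $$
\end{theorem}

Position-dependent cores can be stored as blocks of one larger core, a standard device for matrix product states \cite{PVWC07}. This gives the first construction.

\begin{proposition}
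    \label{prop:layered}
    For all integers $d,\chi\ge1$, there is a real random uniform TT of rank $r=(d+1)\chi$ such that $\omega^{(j)}=0$ for $j>d$, and every polynomial $f$ of degree at most $d$ satisfies
    $$
        \EE|a^Tf(X)b|^2=\|f\|^2, \qquad \EE|a^Tf(X)b|^4\le \kappa\|f\|^4, \qquad \kappa:=3(1+2/\chi)^d .
    $$
\end{proposition}
\begin{proof}
Partition $\R^r$ into blocks of size $\chi$, numbered $0,\ldots,d$. Let block $(j-1,j)$ of $X_i$ be $\chi^{-1/2}G_{j,i}$ for $j=1,\ldots,d$, and let all other blocks be zero. Take $a=e_1$ and $b=(b_0,\ldots,b_d)$, where all entries of the $G_{j,i}$ and $b_j$ are independent standard normal variables. Then $\omega^{(j)}=0$ for $j>d$, and
$$
    \omega^{(j)}_\mi=\chi^{-j/2}e_1^TG_{1,i_1}\cdots G_{j,i_j}b_j, \qquad 0\le j\le d.
$$
For $j=0$, this is a standard normal variable. For $j\ge1$, it is distributed as the slice $i_{j+1}=1$ of the vector of order $j+1$ from Theorem~\ref{tm:BKO}.

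Let $f$ have real coefficients. Conditioned on $X$, the variables $(u^{(j)})^T\omega^{(j)}$ are independent centered normal variables, with variances that we denote by $V_j$. Theorem~\ref{tm:BKO} gives $\EE[V_j]=\|u^{(j)}\|^2$ and $3\,\EE[V_j^2]\le\kappa\|u^{(j)}\|^4$. Their sum therefore has the second moment $\|f\|^2$. By the Minkowski inequality, its fourth moment is $3\,\EE[(\sum_jV_j)^2]\le\kappa\|f\|^4$. For complex $f$, split the coefficients into real and imaginary parts and apply the Minkowski inequality once more.
\end{proof}

The proofs of \cite[Theorem 7, Corollary 8, Theorem 13]{BKO26} only use that the test vectors are centered and isotropic, with fourth moments bounded by $3e^2$. Taking $\chi=d$, these guarantees for trace estimation and subspace injections thus hold, at every order $j\le d$, for a shared core of rank $d(d+1)$.

A dense Gaussian core also works at quadratic rank, at the price of a small bias.

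\begin{proposition}
    \label{prop:dense}
    Let all entries of $\sqrt r X_1,\ldots,\sqrt rX_n$, $\sqrt r\,a$, and $b$ be independent standard complex normal variables. Then, for every unit vector $u\in\CC^{n^j}$ and every integer $p\ge1$,
    $$
        \Big|\frac{1}{p!}\,\EE|u^T\omega^{(j)}|^{2p}-1\Big| \le \exp\Big(\frac{p^2(j+1)^2}{2r}\Big)-1 .
    $$
\end{proposition}
\begin{proof}
The expansion of $(u^T\omega^{(j)})^p$ involves $p$ chains of factors $a,X,\ldots,X,b$. Neighboring factors share a summation index, which we call a bond; there are $B=p(j+1)$ bonds. By Wick's formula, $\EE|u^T\omega^{(j)}|^{2p}$ is a sum over all matchings of these factors with factors of the same kind in the complex conjugate expression.

A matching defines two bijections $\pi_L,\pi_R$ from the bonds to the conjugate bonds. Here, $\pi_L(e)$ is the bond to the right of the partner of the factor on the left of $e$, and $\pi_R(e)$ is the bond to the left of the partner of the factor on the right of $e$. The indices on $e$, $\pi_L(e)$, and $\pi_R(e)$ must agree. Summing over the bond indices and including the variances thus gives $r^{\mathrm{cyc}(\sigma)-B}$, where $\mathrm{cyc}(\sigma)$ is the number of cycles of $\sigma=\pi_R\pi_L^{-1}$. Summing over the mode indices gives the inner product of $u^{\kron p}$ with a copy whose modes are permuted, which has modulus at most $1$.

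A matching is determined by $\sigma$ and the partners of the $p$ factors $a$. Indeed, these partners determine $\pi_L$ on the first bond of each chain. Whenever $\pi_L(e)$ is known, $\pi_R(e)=\sigma(\pi_L(e))$ determines the partner of the next factor, and hence $\pi_L$ on the next bond. The $p!$ matchings with $\sigma=\mathrm{id}$ pair whole chains and contribute $1$ each. The total modulus of all other terms is at most
$$
    p!\sum_{\sigma\ne\mathrm{id}}r^{\mathrm{cyc}(\sigma)-B}
    = p!\Big(\prod_{l=0}^{B-1}\Big(1+\frac lr\Big)-1\Big) \le p!\,\big(e^{B^2/(2r)}-1\big). \qedhere
$$
\end{proof}

For $0<\eps\le1$ and $r\ge(d+1)^2/\eps$, the cases $p=1,2$ show that a single quadratic form in \eqref{eq:GH} has a relative bias of at most $\eps$ and a relative variance of at most $2e^2$. The remaining sections show that neither construction can be improved substantially.

\section{Gaussian matrices with arbitrary covariance}
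\label{sec:gauss}

We call a random matrix $Z\in\CC^{N\times N}$ \emph{circular Gaussian} if $Z=\sum_ig_iB_i$ for finitely many deterministic matrices $B_i$ and independent standard complex normal variables $g_i$. It is \emph{nondegenerate} if the $B_i$ span $\CC^{N\times N}$. We will repeatedly use that $Z$ and $e^{\mathrm{i}\phi}Z$ have the same distribution.

\begin{lemma}
    \label{lemma:homogeneous}
    Let $Z$ be circular Gaussian, and let $F=\sum_jF_j$ be a finite sum, where $F_j$ is a homogeneous polynomial of degree $j$ in the entries of $Z$. Then
    $$
        \EE|F|^2=\sum_j\EE|F_j|^2, \qquad \EE|F_j|\le\EE|F| \quad\text{for all } j.
    $$
\end{lemma}
\begin{proof}
For fixed $Z$, the numbers $F_j(Z)$ are the Fourier coefficients of $\phi\mapsto F(e^{\mathrm{i}\phi}Z)$. Apply Parseval's identity and the bound of a Fourier coefficient by the mean modulus, and take expectations.
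\end{proof}

\subsection{Rescaling a Gaussian linear system}

Multiplying a nondegenerate Gaussian matrix of size $N$ by $1+\eps$ changes its distribution noticeably when $\eps\approx1/N$. The following theorem shows that the solution of a linear system with this matrix is not affected until $\eps\approx1/\sqrt N$. Its proof starts from the Kac--Rice formula \cite{AzaisWschebor09}, which we derive in the required special case.

\begin{theorem}
    \label{tm:scale}
    Let $Z\in\CC^{N\times N}$ be a nondegenerate circular Gaussian matrix. For deterministic $M\in\CC^{N\times N}$ and $v\in\CC^N\setminus\{0\}$, set $w_s:=(M-sZ)^{-1}v$. Let $0<t<s$ be such that $\eps:=s^2/t^2-1<1$. Then every measurable function $\varphi:\CC^N\to[0,\infty)$ satisfies
    $$
        \EE[\varphi(w_s)] \le (1-\eps^2)^{-N/2}\,\|\varphi(w_t)\|_{L_2}.
    $$
\end{theorem}
\begin{proof}
Set $\tau=s^{-2}$ and $W=M-sZ$, which is almost surely invertible. We first compute the density of $w_s$.

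For fixed $w\ne0$, the Gaussian vector $Zw$ has a positive definite covariance matrix $\Sigma_w$. By Gaussian regression,
$$
    Z=\mathcal L_w(Zw)+Z_w,
$$
where $\mathcal L_w$ is a complex linear map and $Z_w$ is a circular Gaussian matrix independent of $Zw$. The matrix $\Sigma_w$, the map $\mathcal L_w$, and the covariance of $Z_w$ depend continuously on $w$, and they do not depend on $s$. Conditioned on $Ww=x$, the matrix $W$ is distributed as $M-\mathcal L_w(Mw-x)-sZ_w$. The product of the density of $Ww$ at $x$ and $\EE[\,|\det W|^2\mid Ww=x]$ is therefore
\begin{equation}
    \label{eq:density}
    \rho_\tau(w,x):=\frac{\tau^N e^{-\tau(Mw-x)^*\Sigma_w^{-1}(Mw-x)}}{\pi^N\det\Sigma_w}\;
    \EE\big|\det\big(M-\mathcal L_w(Mw-x)-sZ_w\big)\big|^2 .
\end{equation}
Let $\psi_1,\psi_2\ge0$ be continuous functions with compact supports in $\CC^N\setminus\{0\}$ and $\CC^N$, respectively. The substitution $x=Ww$ has the real Jacobian $|\det W|^2$, so that
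$$
    \int\EE[\psi_1(W^{-1}x)]\,\psi_2(x)\,dx
    =\int\psi_1(w)\,\EE[\psi_2(Ww)|\det W|^2]\,dw
    =\int\!\!\int\psi_1(w)\rho_\tau(w,x)\,dw\;\psi_2(x)\,dx .
$$
Both $\EE[\psi_1(W^{-1}x)]$ and $\int\psi_1(w)\rho_\tau(w,x)\,dw$ are continuous in $x$. Hence, they agree everywhere, in particular at $x=v$. Since $w_s\neq0$, it follows that $\rho_\tau(w):=\rho_\tau(w,v)$ is the density of $w_s$.

The determinant in \eqref{eq:density} equals $\sum_{l=0}^Ns^lF_l(Z_w)$, where $F_l$ is homogeneous of degree $l$ and does not depend on $s$. By Lemma~\ref{lemma:homogeneous}, its second moment is $\sum_l\tau^{-l}\,\EE|F_l(Z_w)|^2$. Thus,
\begin{equation}
    \label{eq:mixture}
    \rho_\tau(w)=\sum_{l=0}^N c_l(w)\,\tau^l e^{-\tau U(w)}, \qquad c_l(w)\ge0,
\end{equation}
with functions $c_l$ and $U$ that do not depend on $\tau$. For $\tau_\pm:=(1\pm\eps)\tau$, we have
$$
    \tau^le^{-\tau U}=(1-\eps^2)^{-l/2}\big(\tau_+^le^{-\tau_+U}\big)^{1/2}\big(\tau_-^le^{-\tau_-U}\big)^{1/2}.
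$$
Using $l\le N$ and applying the Cauchy--Schwarz inequality to the sum \eqref{eq:mixture}, we obtain
$$
    \rho_\tau\le(1-\eps^2)^{-N/2}\sqrt{\rho_{\tau_+}\rho_{\tau_-}}.
$$
A second application of the Cauchy--Schwarz inequality yields
$$
    \int\varphi\,\rho_\tau\le(1-\eps^2)^{-N/2}\Big(\int\varphi^2\rho_{\tau_+}\Big)^{1/2}\Big(\int \rho_{\tau_-}\Big)^{1/2}.
$$
The last integral equals $1$, and $\rho_{\tau_+}$ is the density of $w_t$ because $\tau_+=t^{-2}$.
\end{proof}

Complex scalars are used for the nonnegativity of the coefficients in \eqref{eq:mixture}. This will not restrict the distribution of the TT core, since the Gaussian variables will belong to the vector $u$ in \eqref{eq:intro-main}.

\subsection{Moment bounds for matrix powers}

We would like to apply Theorem~\ref{tm:scale} to the generating function $a^T(I-sY)^{-1}b=\sum_js^ja^TY^jb$. However, only finitely many terms of this series will be under control. The remaining terms can be arbitrarily large, so the resolvent need not be close to the truncated series. We deal with this by a small Gaussian perturbation, a regularization known from \cite{Sniady02,SST06}.

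\begin{lemma}
    \label{lemma:regularize}
    Let $W,R,D\in\CC^{N\times N}$ be random matrices with $WR=RW=I-D$. Suppose that deterministic vectors $z,v\in\CC^N$ satisfy
    $$
        \|Rv\|_{L_2},\ \|z^TR\|_{L_2}\le B, \qquad \|Dv\|_{L_2},\ \|z^TD\|_{L_2}\le\lambda,
    $$
    for some $B\ge1$ and $\lambda>0$. Let $G\in\CC^{N\times N}$ be independent of $(W,R)$, with independent standard complex normal entries. Then, for $\lambda/2\le\mu\le\lambda$, the vector $w=(W-\mu G)^{-1}v$ satisfies
    $$
        \EE\,|z^Tw-z^TRv|^{1/2}\le12\,BN\lambda^{1/2}.
    $$
\end{lemma}
\begin{proof}
Multiplying $(W-\mu G)w=v$ by $z^TR$, and expanding $(W-\mu G)Rv$, gives the two identities
$$
    z^Tw-z^TRv=(z^TD+\mu z^TRG)\,w, \qquad w=Rv+(W-\mu G)^{-1}(Dv+\mu GRv).
$$
Define
$$
    \Theta:=\|Rv\|+\|GRv\|+\|z^TRG\|+\lambda^{-1}\|Dv\|+\lambda^{-1}\|z^TD\|, \qquad \Xi:=\lambda\|(W-\mu G)^{-1}\|.
$$
The second identity gives $\|w\|\le\Theta(1+\Xi)$, and the first one then gives
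\begin{equation}
    \label{eq:reg-error}
    |z^Tw-z^TRv|\le\lambda\,\Theta^2(1+\Xi).
\end{equation}
By the independence of $G$, we have $\|\Theta\|_{L_2}\le B+2B\sqrt N+2\le5B\sqrt N$.

To bound $\Xi$, let $\delta_i$ be the distance of the $i$th column of $W/\mu-G$ from the span of the other columns. The $i$th row of the inverse has norm $1/\delta_i$, and hence $\Xi\le2\sum_i1/\delta_i$. Conditioned on $W$ and the other columns, $\delta_i$ is the modulus of a shifted standard complex normal variable. This implies $\PP{\delta_i\le x}\le x^2$ and $\EE[1/\delta_i]\le2$. Therefore, $\EE[1+\Xi]\le5N$. Taking square roots in \eqref{eq:reg-error} and applying the Cauchy--Schwarz inequality gives the bound $5\sqrt5\,BN\lambda^{1/2}$.
\end{proof}

We can now prove the main result of this section: beyond the exponent $\sqrt r$, up to a logarithmic factor, the typical size of a power is far below the size indicated by second moments.

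\begin{theorem}
    \label{tm:powers}
    Let $Y\in\CC^{r\times r}$ be circular Gaussian, let $\tilde Y$ be an independent copy of $Y$, and let $a,b\in\CC^r$ be deterministic. Then, for every integer $m\ge1$,
    $$
        \EE|a^TY^mb|\le3m^4\sqrt{rS}\,\exp\Big(-\frac{m}{60\sqrt r}\Big),
        \qquad\text{where}\quad S:=\sum_{i,j=0}^{8m}\EE|a^TY^i\tilde Y^jb|^2 .
    $$
\end{theorem}
\begin{proof}
Set $h=8m$ and $c_j=a^TY^jb$. We may assume that $b\ne0$.

\emph{Step 1: Change of basis.} For $\eta>0$, let
$$
    \Gamma=\eta I+\sum_{j=0}^h\EE[Y^jb\,(Y^jb)^*].
$$
Replace $Y$, $b$, $a^T$ by $\Gamma^{-1/2}Y\Gamma^{1/2}$, $\Gamma^{-1/2}b$, $a^T\Gamma^{1/2}$. This does not change $c_j$, and the new matrix is again circular Gaussian. For $0\le j\le h$, the new quantities satisfy
$$
    \EE\|Y^jb\|^2\le\trace(\Gamma^{-1}\Gamma)=r, \qquad \EE\|a^TY^j\|^2\le S+C\eta,
$$
where $C>0$ does not depend on $\eta$. By rescaling $a$ and $b$, and letting $\eta\to0$ at the end, it thus suffices to show that
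\begin{equation}
    \label{eq:normalized}
    \|Y^jb\|_{L_2}\le1, \qquad \|a^TY^j\|_{L_2}\le1, \qquad j=0,\ldots,h,
\end{equation}
implies $\EE|c_m|\le3m^4e^{-m/(60\sqrt r)}$.

Note that \eqref{eq:normalized} gives $\|a\|\le1$ and hence $\|c_j\|_{L_2}\le1$ for $j\le h$. Set
$$
    k:=\Big\lfloor\frac{m}{10\sqrt r}\Big\rfloor, \qquad N:=(k+1)r .
$$
If $k=0$, the claimed bound exceeds $1$ and there is nothing to prove. We therefore assume $k\ge1$, which implies
\begin{equation}
    \label{eq:sizes}
    m\ge10, \qquad k\le m/10, \qquad N\le2kr\le m^2/50 .
\end{equation}

\emph{Step 2: A rational filter.} Set
$$
    \gamma:=\frac{k}{k+m}, \qquad s:=1-\gamma, \qquad t:=1-2\gamma, \qquad \lambda:=16^{-k},
$$
so that $1/2\le t<s<1$. Let $J$ be the lower shift matrix of size $k+1$, with rows and columns numbered $0,\ldots,k$. For $\sigma\in\{s,t\}$, the matrix $T_{\sigma,j}:=\sigma^j(I-\gamma J)^{-j-1}$ is lower triangular Toeplitz. The entries on its $i$th subdiagonal equal
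$$
    \nu_\sigma(i,j)=\binom{i+j}{i}\gamma^i\sigma^j\le(\gamma+\sigma)^{i+j}\le1 .
$$
We need three further estimates:
\begin{equation}
    \label{eq:filter}
    \nu_s(k,m)\ge\frac1{k+m+1}, \qquad \nu_t(k,j)\le2^{-k}\quad\text{for all } j\geq 0, \qquad \|\sigma T_{\sigma,h-1}\|\le\lambda .
\end{equation}
The first holds because $k$ is the mode of the binomial distribution with parameters $k+m$ and $\gamma$. The second follows from $2^k\nu_t(k,j)\le(2\gamma+t)^{k+j}=1$. For the third, we use $\sigma\le(1-\gamma/2)^2$ and $\gamma h/2\ge3.6\,k$:
$$
    \|\sigma T_{\sigma,h-1}\|\le\sigma\sum_{i=0}^k\nu_\sigma(i,h-1)
    \le2^k\sigma^h\sum_{i=0}^\infty\binom{i+h-1}{i}\Big(\frac\gamma2\Big)^i
    =2^k\Big(\frac{\sigma}{1-\gamma/2}\Big)^h\le2^ke^{-\gamma h/2}\le16^{-k}.
$$

\emph{Step 3: The linear system.} Set $M:=(I-\gamma J)\kron I_r$, $v:=e_0\kron b$, $z:=e_k\kron a$, and
$$
    W_\sigma:=M-\sigma I\kron Y, \qquad
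    R_\sigma:=\sum_{j=0}^{h-1}T_{\sigma,j}\kron Y^j, \qquad
    D_\sigma:=\sigma T_{\sigma,h-1}\kron Y^h .
$$
Since $(I-\gamma J)T_{\sigma,j}$ equals $I$ for $j=0$ and $\sigma T_{\sigma,j-1}$ for $j\ge1$, the products telescope to $W_\sigma R_\sigma=R_\sigma W_\sigma=I-D_\sigma$. Consider
$$
    F_\sigma:=z^TR_\sigma v=\sum_{j=0}^{h-1}\nu_\sigma(k,j)\,c_j .
$$
As $c_j$ is homogeneous of degree $j$ in $Y$, Lemma~\ref{lemma:homogeneous} and \eqref{eq:filter} give
\begin{equation}
    \label{eq:F}
    \EE|c_m|\le(k+m+1)\,\EE|F_s|, \qquad \EE|F_s|^2\le8m, \qquad \EE|F_t|^2\le8m\,4^{-k}.
\end{equation}
Let $G\in\CC^{N\times N}$ be independent of $Y$, with independent standard complex normal entries. Then $Z:=I\kron Y+\lambda G$ is a nondegenerate circular Gaussian matrix. Define
$$
    w_\sigma:=(M-\sigma Z)^{-1}v=(W_\sigma-\sigma\lambda G)^{-1}v, \qquad \Delta_\sigma:=|z^Tw_\sigma-F_\sigma| .
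$$
By \eqref{eq:normalized} and Step 2, the assumptions of Lemma~\ref{lemma:regularize} hold with $B=h\sqrt{k+1}\le8m^2/5$ and $\mu=\sigma\lambda$. Together with \eqref{eq:sizes}, this yields
\begin{equation}
    \label{eq:Delta}
    \EE[\min\{1,\Delta_\sigma\}]\le\EE[\Delta_\sigma^{1/2}]\le m^44^{-k}, \qquad \sigma\in\{s,t\}.
\end{equation}

\emph{Step 4: Rescaling.} We apply Theorem~\ref{tm:scale} with $\varphi(w)=\min\{1,|z^Tw|\}$. Here,
$$
    \eps=\frac{s^2}{t^2}-1=\frac{k(2m-k)}{(m-k)^2}\le\frac{3k}{m}\le0.3,
$$
and the choice of $k$ ensures
$$
    (1-\eps^2)^{-N/2}\le e^{N\eps^2}\le e^{18rk^3/m^2}\le e^{0.18k}\le2^{k/2}.
$$
Since $\varphi(w_t)\le|F_t|+\min\{1,\Delta_t\}$, the bounds \eqref{eq:F} and \eqref{eq:Delta} imply $\EE[\varphi(w_t)^2]\le4m^44^{-k}$. Theorem~\ref{tm:scale} thus gives $\EE[\varphi(w_s)]\le2m^22^{-k/2}$. Using \eqref{eq:Delta} once more,
$$
    \EE[\min\{1,|F_s|\}]\le2m^22^{-k/2}+m^44^{-k}\le2m^42^{-k/2}.
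$$
To remove the truncation, we combine $x\le(1+x)\sqrt{\min\{1,x\}}$, valid for $x\ge0$, with the Cauchy--Schwarz inequality:
$$
    \EE|F_s|\le(1+\sqrt{8m})\,\sqrt2\,m^22^{-k/4}\le\sqrt2\,m^32^{-k/4}.
$$
Finally, \eqref{eq:F}, $k+m+1\le1.2\,m$, and $k\ge m/(10\sqrt r)-1$ lead to
$$
    \EE|c_m|\le1.2\cdot2^{3/4}\,m^4\,2^{-m/(40\sqrt r)}\le3m^4e^{-m/(60\sqrt r)}. \qedhere
$$
\end{proof}

\section{Lower bounds for trace estimation and sketching}
\label{sec:lower}

\subsection{Directions missed by a shared core}

For a fixed core and a Gaussian vector $g$, the matrix $X(g)$ is circular Gaussian, with a covariance determined by the core. Theorem~\ref{tm:powers} holds for every covariance, and can therefore be applied to each realization of the core separately. We have not tried to optimize the constants.

\begin{theorem}
    \label{tm:main}
    Let $n,d\ge2$ and $q=\lceil2\log_nd\rceil$. Consider a random uniform TT of rank $r$ that is subisotropic up to order $d$. Then there are an order $1\le j\le d$ and a unit vector $u\in\CC^{n^j}$ such that
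    \begin{equation}
        \label{eq:theta}
        \EE|u^T\omega^{(j)}|\le\theta, \qquad\text{where}\quad \theta:=d^6\exp\Big(-\frac{d}{1000\,q\sqrt r}\Big).
    \end{equation}
    If $n\ge d^2$, then $q=1$ and $u$ can be chosen of the form $y\kron\cdots\kron y$.
\end{theorem}
\begin{proof}
Set $m=\lfloor d/(16q)\rfloor$. If $m\le\sqrt r$, then $d\le32q\sqrt r$ and $\theta>1$, so that every unit vector satisfies \eqref{eq:theta}. We may thus assume that $m>\sqrt r$, and in particular $m\ge2$.

We merge groups of $q$ consecutive modes into single modes of size $\tilde n=n^q\ge d^2$. Let $g,\tilde g\in\CC^{\tilde n}$ be independent of $(X,a,b)$, with independent complex normal entries of variance $1/\tilde n$. Set
$$
    Y=\sum_{i_1,\ldots,i_q}g_{(i_1,\ldots,i_q)}X_{i_1}\cdots X_{i_q},
$$
and define $\tilde Y$ in the same way from $\tilde g$. As in \eqref{eq:multilinear},
$$
    a^TY^i\tilde Y^lb=(g^{\kron i}\kron\tilde g^{\kron l})^T\omega^{(q(i+l))}.
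$$
For $i,l\le8m$, the order $q(i+l)$ is at most $d$. Moreover, $8m\le d/2$ implies
$$
    \EE\|g\|^{2i}=\prod_{p=0}^{i-1}\Big(1+\frac p{\tilde n}\Big)\le e^{i^2/(2\tilde n)}\le e^{1/8}.
$$
Let $S$ be the quantity from Theorem~\ref{tm:powers}, computed conditionally on $(X,a,b)$. By Fubini's theorem and subisotropy,
$$
    \EE[S]\le(8m+1)^2e^{1/4}\le100\,m^2 .
$$
We apply Theorem~\ref{tm:powers} conditionally on $(X,a,b)$ and take expectations. Using $\EE[\sqrt S]\le10m$ and $\sqrt r<m$, we obtain
$$
    \EE\big|(g^{\kron m})^T\omega^{(qm)}\big|\le30\,m^6e^{-m/(60\sqrt r)}\le\theta,
$$
where the last step uses $d/(16q)-1\le m\le d/16$.

The direction $y=g/\|g\|$ is independent of $\|g\|$, and $\EE\|g\|^m\ge(\EE\|g\|^2)^{m/2}=1$. Hence, the bound remains valid when $g$ is replaced by $y$. Since it holds on average over $y$, it holds for some deterministic unit vector $y$. The claim follows with $j=qm$ and $u=y^{\kron m}$.
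\end{proof}

When the vectors of order larger than $d$ vanish, the generating function is a polynomial. No filter is needed in this case, and Theorem~\ref{tm:scale} gives a better exponent.

\begin{theorem}
    \label{tm:finite}
    In the setting of Theorem~\ref{tm:main}, assume in addition that $n\ge d^2$ and that $\omega^{(j)}=0$ almost surely for all $j>d$. Then there is a unit vector $y\in\CC^n$ such that
    $$
        \EE\big|(y^{\kron d})^T\omega^{(d)}\big|\le2\sqrt d\,\exp\Big(-\frac{d^2}{4d+8r}\Big).
    $$
\end{theorem}
\begin{proof}
Let $g$ and $Y=X(g)$ be as in the previous proof, and set $c_j=a^TY^jb$. We first condition on $(X,a,b)$, where we may assume $b\ne0$. For fixed $s$, the matrix $I-sY$ is almost surely invertible, because its determinant is a nonzero polynomial in $g$. Since $c_j=0$ for $j>d$, we have the identity of rational functions
$$
    F(s):=a^T(I-sY)^{-1}b=\sum_{j=0}^ds^jc_j .
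$$
For $0<\eps<1$, apply Theorem~\ref{tm:scale} with $M=I$, $v=b$, $t=1$, $s=\sqrt{1+\eps}$, $\varphi(w)=\min\{T,|a^Tw|\}$, and $Z=Y+\eta G$, where $G$ is an independent matrix with independent standard complex normal entries. Letting first $\eta\to0$ and then $T\to\infty$ gives $\EE_g|F(s)|\le(1-\eps^2)^{-r/2}(\EE_g|F(1)|^2)^{1/2}$. By Lemma~\ref{lemma:homogeneous},
$$
    \EE_g|c_d|\le e^{-\psi(\eps)}\Big(\sum_{j=0}^d\EE_g|c_j|^2\Big)^{1/2}, \qquad
    \psi(x):=\frac d2\log(1+x)+\frac r2\log(1-x^2).
$$
Choose $\eps=d/(d+2r)$. For $0\le x\le\eps$,
$$
    \psi'(x)=\frac{d-(d+2r)x}{2(1-x^2)}\ge\frac{d-(d+2r)x}{2},
$$
and hence $\psi(\eps)\ge d^2/(4d+8r)$. Now take the expectation over $(X,a,b)$ and use $\sum_j\EE|c_j|^2\le\sum_j\EE\|g\|^{2j}\le(d+1)e^{1/2}\le4d$. The passage from $g$ to a deterministic unit vector is the same as before.
\end{proof}

By \eqref{eq:holder}, the construction of Proposition~\ref{prop:layered} satisfies $\EE|u^T\omega^{(d)}|\ge3^{-1/2}e^{-d(d+1)/r}$ for every unit vector $u$. For $r>d$, the exponent in Theorem~\ref{tm:finite} is therefore optimal up to a constant factor.

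\begin{remark}
    \label{rem:window}
    The assumption of Theorem~\ref{tm:main} can be relaxed in two ways. If the second moments in Definition~\ref{def:uniform} are only bounded by $K^2\|u\|^2$, then rescaling $a$ gives \eqref{eq:theta} with $K\theta$ in place of $\theta$. Allowing a bias of polynomial size thus does not help. Also, the orders $0,\ldots,d$ can be replaced by any range $d_0,\ldots,d_0+d$. To see this, replace $b$ by $X_1^{d_0}b$, which turns $\omega^{(j)}$ into a slice of $\omega^{(d_0+j)}$.
\end{remark}

\subsection{Consequences}

\paragraph{Girard--Hutchinson estimators and oblivious subspace injections.}

Following \cite{CEMT25,BKO26}, a random matrix $\Omega$ with $\EE[\Omega\Omega^*]=I$ is a $(1-\eps,\delta,k)$-oblivious subspace injection (OSI) if, for each fixed $k$-dimensional subspace, the inequality $\|\Omega^*x\|^2\ge(1-\eps)\|x\|^2$ holds on this subspace with probability at least $1-\delta$.

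\begin{corollary}
    \label{cor:samples}
    In the setting of Theorem~\ref{tm:main}, there are an order $j\le d$ and a positive semidefinite matrix $A$ of size $n^j$, with rank one and trace one, such that the following holds. Let $\omega_1,\ldots,\omega_\ell$ be copies of $\omega^{(j)}$, not necessarily independent, where
    $$
        \ell<\frac{1}{4d^6}\exp\Big(\frac{d}{1000\,q\sqrt r}\Big).
    $$
    Then, with probability larger than $1/2$, all quadratic forms $\omega_i^*A\omega_i$ are smaller than $\frac12\trace(A)$. The same is then true for $H_\ell(A)$ and for every median of means. Moreover, $\Omega=\ell^{-1/2}[\omega_1\ \cdots\ \omega_\ell]$ is not a $(1/2,1/2,1)$-OSI. If the vectors $\omega_i$ are real, then $A$ can be chosen real.
\end{corollary}
\begin{proof}
Let $u$ be the vector from Theorem~\ref{tm:main}. In the real case, replace it by its real or imaginary part, whichever has the larger norm, and normalize. In both cases, $\EE|u^T\omega_i|\le\sqrt2\,\theta$. For $A=\bar uu^T$, we have $\omega_i^*A\omega_i=|u^T\omega_i|^2$. Markov's inequality and the union bound give
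$$
    \PP{\max_i|u^T\omega_i|^2\ge1/2}\le2\ell\theta<1/2 .
$$
The statement on $\Omega$ follows from $\|\Omega^*\bar u\|^2=H_\ell(A)$.
\end{proof}

In particular, a number of samples that is polynomial in $d$ can suffice at all orders up to $d$ only if
$$
    r\ge c\,\frac{d^2}{(q\log d)^2},
$$
where $c>0$ depends on the polynomial. This is a multiple of $d^2/\log^2d$ when $n\ge d$, and of $d^2/\log^4d$ when $n=2$. On the other hand, Proposition~\ref{prop:layered} shows that $r=d(d+1)$ allows for a number of samples independent of $d$.

\paragraph{Periodic cores.}

Between one shared core and independent cores lies the case of $P$ cores that are used cyclically:
\begin{equation}
    \label{eq:periodic}
    \omega^{(j)}_\mi=a^TX^{[1]}_{i_1}X^{[2]}_{i_2}\cdots X^{[j]}_{i_j}\,b^{[j]}, \qquad X^{[j+P]}_i=X^{[j]}_i\in\CC^{r\times r}, \quad b^{[j+P]}=b^{[j]}\in\CC^r .
\end{equation}

\begin{corollary}
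    \label{cor:periodic}
    Let $1\le P\le d$. Theorem~\ref{tm:main} and Corollary~\ref{cor:samples} hold for random vectors of the form \eqref{eq:periodic}, with $r$ replaced by $Pr$. Conversely, there are such vectors of rank $r=d(\lfloor d/P\rfloor+1)$ that are isotropic up to order $d$ and satisfy $\EE|u^T\omega^{(j)}|^4\le3e^2\|u\|^4$ for $j\le d$.
\end{corollary}
\begin{proof}
Partition $\CC^{Pr}$ into $P$ blocks, numbered modulo $P$. Let $X_i$ have the blocks $X_i^{[j]}$ in the positions $(j-1,j)$ and zeros elsewhere. Place $a$ in block $0$ of the left boundary vector, and $b^{[j]}$ in block $j$ of the right boundary vector. This represents \eqref{eq:periodic} as a uniform TT of rank $Pr$.

For the converse, take $\chi=d$ in Proposition~\ref{prop:layered}. In that construction, the row vector $a^TX_{i_1}\cdots X_{i_j}$ is supported on block $j$. It therefore suffices to keep, at the $j$th bond, the blocks whose number is congruent to $j$ modulo $P$. There are at most $\lfloor d/P\rfloor+1$ of them, and the resulting cores have period $P$.
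\end{proof}

Up to logarithmic factors, the optimal rank for period $P$ is thus $d^2/P$. The rank $d-1$ used in \cite{BKO26} corresponds to the endpoint $P=d$. Shortening the period does not reduce the sum of the ranks over one period.

\paragraph{Approximate polynomial identities.}

By the Amitsur--Levitzki theorem \cite{AmitsurLevitzki50}, the smallest degree of a nonzero noncommutative polynomial that vanishes on all $r\times r$ matrices is $2r$. In exact arithmetic, one can therefore test whether a polynomial of degree at most $d$ is zero by evaluating it at random matrices of size $\lfloor d/2\rfloor+1$ \cite{BogdanovWee05}. The next result shows that the size of $f(X)$ cannot reflect the size of $f$ unless the matrices are much larger, regardless of their distribution.

\begin{corollary}
    \label{cor:identities}
    Let $n,d\ge2$, and let $X_1,\ldots,X_n$ be random $r\times r$ matrices with an arbitrary joint distribution. Suppose that
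    $$
        K:=\sup\big\{(\EE\|f(X)\|_F^2)^{1/2}:\ \deg f\le d,\ \|f\|=1\big\}
    $$
    is finite. Then there is a homogeneous polynomial $f$ of degree at most $d$ with $\|f\|=1$ and
    $$
        \EE\|f(X)\|_F\le2K\theta,
    $$
    where $\theta$ is defined in \eqref{eq:theta}. Conversely, for $r=d(d+1)$ there is a distribution such that $\EE\|f(X)\|_F\ge K/(5\sqrt r)$ for all $f$ with $\deg f\le d$ and $\|f\|=1$.
\end{corollary}
\begin{proof}
Let $a,b$ be independent of $X$, with independent standard complex normal entries. Every fixed matrix $C$ satisfies $\EE|a^TCb|^2=\|C\|_F^2$ and $\EE|a^TCb|^4=2\,\EE\|Cb\|^4\le4\|C\|_F^4$. By \eqref{eq:holder}, it follows that $\|C\|_F\le2\,\EE|a^TCb|$. The uniform TT generated by $(X,a/K,b)$ is subisotropic up to order $d$, and the first claim follows from Theorem~\ref{tm:main}.

For the converse, take $\chi=d$ in Proposition~\ref{prop:layered}. The second moment computation in its proof applies to every row of $f(X)$, and bounds the expected squared norm of this row by $\|f\|^2$. Hence, $K\le\sqrt r$. With the vectors $a,b$ of that proposition, \eqref{eq:holder} gives $\EE\|f(X)\|_F\ge\EE|a^Tf(X)b|\ge(3e^2)^{-1/2}\ge1/5$.
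\end{proof}

For example, for every random pair of $r\times r$ matrices, the ratio $\inf_f\EE\|f(X)\|_F/K$ is superpolynomially small in $r$ already for $d=\lceil\sqrt r\log^3r\rceil$. For $d\le\sqrt r-1$, it can be kept polynomially bounded from below.

\section{Conclusions}

Sharing one core among all positions squares the rank that random TT vectors need for trace estimation and sketching. A rank of order $d^2$ suffices to serve all orders up to $d$, and no distribution of the core improves on this by more than logarithmic factors. For cores of period $P$, the threshold is $d^2/P$. The same argument places the onset of approximate polynomial identities for random $r\times r$ matrices at degree $\sqrt r$, again up to logarithmic factors. All these lower bounds rest on Theorem~\ref{tm:scale}, which may be useful for other problems involving Gaussian matrices with dependent entries.

We have not determined the exact logarithmic factors, nor whether the exponent $d^2/r$ of Theorem~\ref{tm:finite} holds in the generality of Theorem~\ref{tm:main}. It also remains open whether a shared core of much smaller rank can work when isotropy is required at one order only.

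\end{document}
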